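# Transformation to conditional symmetry: existence, root-$n$ estimation and a test for validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether some unknown increasing transformation makes a response symmetric conditionally on $p$ covariates. The errors need not be independent of the covariates, and their law may depend on them in any measurable way. For continuous, strictly increasing conditional distribution functions whose medians fill an interval, such a transformation exists if and only if one exists for every three covariate values, and it is unique up to location and scale. We then construct an estimator that converges at rate $n^{-1/2}$ in $L^2$ on a compact interval and has a Gaussian limit. It requires a sufficiently smooth transformation, upper and lower bounds on the covariate and error densities, and a spread-out conditional median of Hölder smoothness $s>p/2$. For $s<p/2$ no estimator attains this rate uniformly. Finally we give a characteristic function test for the existence of a symmetrizing transformation in a compact nonparametric class. Under the same conditions its level is asymptotically exact, uniformly over the null hypothesis, and it detects fixed and root-$n$ alternatives.

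## 1. Introduction

Symmetry of the errors is one of the oldest reasons for transforming a response (Box and Cox, 1964; Hinkley, 1975). Hušková, Meintanis and Pretorius (2019), hereafter HMP, examine it in the model $T(Y)=m(X)+\sigma(X)\varepsilon$, where $T$ is parametric and $\varepsilon$ is independent of $X$. In one of their designs the error is a heavy-tailed Student variable on half of the covariate range and normal on the other half. It is therefore conditionally symmetric but not independent of $X$. Their 5% symmetry test then rejects in about 8–10% of samples of size 100 and 12–15% of samples of size 300. The excess disappears when $T$ is known, and HMP leave the theory of the test open.

This suggests that a transformation meant to produce symmetry should be determined by symmetry alone. We therefore study the model

$$T(Y)=m(X)+e,\qquad e\mid X\ \overset{d}{=}\ -e\mid X, \tag{1}$$

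with both $T$ and $m$ nonparametric. The scale, tails and shape of $e$ may all change with $X$.

Symmetrizing transformations have been estimated within parametric families by Hinkley (1975), Taylor (1985), Ruppert and Aldershof (1989) and Meintanis and Stupfler (2015). Neumeyer and Dette (2007) and Hušková and Meintanis (2012) test the symmetry of regression errors without a transformation. The work on nonparametric transformations closest to ours assumes independent errors: see Horowitz (1996), Chiappori, Komunjer and Kristensen (2015) and, under heteroskedasticity, Kloodt (2020a,b). So do the specification tests of Neumeyer, Noh and Van Keilegom (2016) and Kloodt, Neumeyer and Van Keilegom (2019). These nonparametric estimators differentiate the conditional distribution function in the covariate, whereas in (1) it need not even be continuous. We know of no earlier estimator or test for (1) with nonparametric $T$.

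Section 2 formulates the hypothesis, the estimator and the test statistic. Section 3 states the results, Section 4 covers computation and critical values, and Section 5 concludes. Assumptions and proofs are in the Appendix.

## 2. Null hypothesis and test statistics

Let $X\in[0,1]^p$, and let $Y$ take values in an open interval $\mathcal Y$. Fix $y_0<y_1$ inside the range of the conditional median of $Y$. Let $\mathcal T$ be a class of increasing functions with $T(y_0)=0$ and $T(y_1)=1$, for instance all those whose derivatives obey given bounds. We wish to test

$$\mathcal H_0:\ \text{model (1) holds for some } T_0\in\mathcal T,$$

and to estimate $T_0$ when it exists.

The i.i.d. data are split into a main sample $(X_j,Y_j)$, $j\le n$, and a pilot sample of size $\lceil n/\log n\rceil$. Given the smoothness $s>p/2$ of $m$, put

$$\kappa=\frac{\min(s-p/2,\,1)}{3(2s+p)},\qquad \eta=n^{-\kappa},\qquad J=\lceil\eta^{-1/22}\rceil . \tag{2}$$

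Divide $[0,1]^p$ into cubic cells whose side $h$ is the largest power of 2 not exceeding $n^{-2/(2s+p)}$. Let $\mathcal Q$ be the space of functions that are polynomials of degree less than $s$ on each cell.

**Pilot.** Let $\widetilde P_B$ be the empirical law of the pilot responses in cell $B$, and let $\widetilde\mu_B$ be its median. Choose $\widetilde T\in\mathcal T$ to minimize, within $1/n$,

$$D(T)=\max_B\sup_{t\in\mathbb R}\big|\widetilde P_B\{T(Y)>T(\widetilde\mu_B)+t\}-\widetilde P_B\{T(Y)<T(\widetilde\mu_B)-t\}\big| .$$

Put $\widetilde m(x)=\widetilde T(\widetilde\mu_B)$ for $x\in B$.

**Residuals.** Fix $A\ge2$ and define

$$\chi(e)=\int_0^e(1-t^2/A^2)_+\,dt,\qquad v(z)=\{z(1-z)\}_+,\qquad v_j=v(\widetilde m(X_j)).$$

Let $I=[-A,A+1]$. Let $I_J$ be $I$ extended by $J^{-2}$ at both ends, and let $\pi$ be the nearest-point map onto $I_J$. Write $\mathcal P$ for the polynomials of degree at most $J$ that vanish at 0 and 1. For $b\in\mathcal P$ consider the corrected transformation $T_b=\widetilde T+b\circ\pi\circ\widetilde T$. Its residuals are $\widehat e_j(b)=T_b(Y_j)-\widehat q(X_j)$, where $\widehat q\in\mathcal Q$ solves

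$$\sum_{j=1}^n\chi\big(T_b(Y_j)-\widehat q(X_j)\big)\,q(X_j)=0\quad\text{for all }q\in\mathcal Q. \tag{3}$$

**Estimator and statistic.** A function $\phi(x,t)$ that is even in $t$ generates the odd function $\Psi\phi(x,e)=\int_0^e\chi'(t)\phi(x,t)\,dt$. Put

$$S_n(b,\phi)=\frac1n\sum_{j=1}^nv_j^2\,\Psi\phi(X_j,\widehat e_j(b)).$$

We use two families of even functions:

$$\phi_a(x,t)=\tfrac12\{a(\widetilde m(x)+t)+a(\widetilde m(x)-t)\},\qquad \phi_{\tau,u}(x,t)=\tau\cos(\tau\chi(t))(\cos u^\top x+\sin u^\top x).$$

Let $\widehat b$ be the result of $\lceil\log n\rceil$ Newton steps, started at 0, for the equations $S_n(b,\phi_a)=0$, $a\in\mathcal P$. The estimator is $\widehat T=T_{\widehat b}$, and the test statistic is

$$\Delta_{n,W}=n\int_{\mathbb R^{1+p}}S_n(\widehat b,\phi_{\tau,u})^2\,W(\tau,u)\,d\tau\,du. \tag{4}$$

Since $\Psi\phi_{\tau,u}=\sin(\tau\chi(e))(\cos u^\top x+\sin u^\top x)$, this is a conditional version of the symmetry statistic of HMP. Whenever an equation has no unique solution, the output may be chosen arbitrarily.

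## 3. Theoretical results

We begin with existence. Write $F_x$ for the conditional distribution function of $Y$ and $\mu_x$ for its median. The *mirror map* $R_x=F_x^{-1}\circ(1-F_x)$ exchanges the quantiles of levels $u$ and $1-u$; compare Doksum (1975). A continuous, strictly increasing $T$ symmetrizes $F_x$ exactly when

$$T(y)+T(R_xy)=2T(\mu_x)\quad\text{for all }y\in\mathcal Y. \tag{5}$$

**Theorem 1.** *Let every $F_x$ be continuous and strictly increasing on $\mathcal Y$, and let the set of medians contain a nondegenerate interval. The following are equivalent.*

*(a) One continuous, strictly increasing transformation symmetrizes all $F_x$.*

*(b) Every three of the $F_x$ have such a transformation in common.*

*(c) Any two mirror maps agree everywhere or nowhere, and any three satisfy $R_xR_{x'}R_{x''}=R_{x''}R_{x'}R_x$.*

*The transformation in (a) is unique up to an increasing affine map.*

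Efron (1982) asks the corresponding question for normality. The identity in (c) is a form of the classical theorem of three reflections.

For a function $T$ on the compact interval $K$ of (A.2), let $T^\flat$ be $T$ centred and scaled to have integral 0 and norm 1 in $L^2(K)$. Let $\mathcal N$ be the class of null distributions satisfying (A.1)–(A.4). In brief, these assumptions require that:

- the covariate density is bounded above and below;
- $\mathcal T$ is compact, and its members have positive slope and at least $22+11/\kappa$ bounded derivatives on a fixed interval;
- the error densities are bounded above, and bounded below on $[-A-2,A+2]$;
- $m$ is $s$-Hölder, and the law of $m(X)$ dominates a multiple of Lebesgue measure on $[0,1]$.

**Theorem 2.** *Let $s>p/2$ and let (A.1)–(A.4) hold. Uniformly over $\mathcal N$, the estimator $\widehat T$ is strictly increasing with probability tending to one, and*

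$$\|\widehat T^\flat-T_0^\flat\|_{L^2(K)}=O_P(n^{-1/2}).$$

*For each fixed law in $\mathcal N$, $\sqrt n(\widehat T^\flat-T_0^\flat)$ converges in distribution to a centred Gaussian element of $L^2(K)$.*

The cells are so small that the approximation bias is $o(n^{-1/2})$. The fits (3) are then very noisy. However, their noise changes sign together with the errors, so it creates no bias in an odd statistic.

The next result shows that $p/2$ cannot be lowered, even for a one-parameter family of transformations.

**Theorem 3.** *Let $0<s<p/2$, $\mathcal Y=\mathbb R$ and $K=[y_0,y_1]=[0,1]$. Suppose that $\mathcal T$ contains $y+\theta g(y)$ for all small $\theta\ge0$, where $g\neq0$ is infinitely differentiable and supported in $(0,1)$. If the constant $L$ in the assumptions is large enough, there is $c>0$ such that, for large $n$, every estimator $\check T$ based on $n$ observations satisfies*

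$$\sup_P P\Big\{\|\check T-T_0^\flat\|_{L^2(K)}\ge c\,n^{-\min\{1/4,\ 2s/(2s+p)\}}\Big\}\ge\frac14 .$$

*The supremum is over null laws satisfying (A.1), (A.3) and (A.4).*

The test rejects if $D(\widetilde T)>\eta$ or if $\Delta_{n,W}$ exceeds the critical value of Section 4.2.

**Theorem 4.** *Let $s>p/2$ and $0<\alpha<1$, and let (A.2) and (A.5) hold.*

*(a) The rejection probability tends to $\alpha$ uniformly over $\mathcal N$.*

*(b) It tends to one under every fixed law that satisfies (A.1) and violates $\mathcal H_0$.*

*(c) Let $P\in\mathcal N$, let $\ell(X,Y)$ be bounded with mean zero, and put*

$$\gamma(x,t)=E\big[\ell\operatorname{sgn}(e)1\{|e|>|t|\}\mid X=x\big]\big/f_x(t),$$

*where $f_x$ is the conditional error density. Suppose that on $\{0<m(x)<1,\ |t|<A\}$ the function $\gamma$ is not almost everywhere of the form $a(m(x)+t)+a(m(x)-t)+\gamma_1(x)$. Then under $(1+n^{-1/2}\ell)\,dP$ the rejection probability has a limit larger than $\alpha$.*

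The form excluded in (c) is the first-order asymmetry produced by a small change of $T_0$ and $m$.

## 4. Computations and resampling

### 4.1 Computations

Equation (3) is a convex M-estimation problem in each cell. Let $\widehat\Pi\phi\in\mathcal Q$ be the least squares fit to the values $\phi(X_j,\widehat e_j)$ with weights $\chi'(\widehat e_j)$, and put $\widetilde Z_j=\pi(\widetilde T(Y_j))$. Differentiating (3) shows that the derivative of $S_n$ in a direction $\beta\in\mathcal P$ is

$$\dot S_n(b,\phi)[\beta]=\frac1n\sum_{j=1}^nv_j^2\chi'(\widehat e_j)\,(\phi-\widehat\Pi\phi)(X_j,\widehat e_j)\,\beta(\widetilde Z_j).$$

Each Newton step is thus a linear system of size $J-1$.

Suppose that $W$ is a product of symmetric densities with characteristic functions $\widehat w_1$ and $\widehat w_2$. With $\chi_j=\chi(\widehat e_j)$, the statistic becomes

$$\Delta_{n,W}=\frac1{2n}\sum_{j,l=1}^nv_j^2v_l^2\{\widehat w_1(\chi_j-\chi_l)-\widehat w_1(\chi_j+\chi_l)\}\,\widehat w_2(X_j-X_l).$$

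### 4.2 Resampling

All quantities below are evaluated at $\widehat b$.

1. Draw independent uniform signs $U_1,\dots,U_n$, and put $S_n^*(\phi)=n^{-1}\sum_jU_jv_j^2\Psi(\phi-\widehat\Pi\phi)(X_j,\widehat e_j)$.
2. Solve $S_n^*(\phi_a)+\dot S_n(\widehat b,\phi_a)[\beta^*]=0$, $a\in\mathcal P$, for $\beta^*\in\mathcal P$.
3. Compute $\Delta^*_{n,W}=n\int\{S_n^*(\phi_{\tau,u})+\dot S_n(\widehat b,\phi_{\tau,u})[\beta^*]\}^2W\,d\tau\,du$.
4. Take the conditional $(1-\alpha)$-quantile of $\Delta^*_{n,W}$ as the critical value.

## 5. Conclusions

Under our assumptions, conditional symmetry alone identifies a nonparametric transformation and supports root-$n$ estimation and testing. The critical smoothness of the median for estimation is $p/2$.

The boundary $s=p/2$, the exact rate below it, and efficiency remain open. The number of derivatives required of $T_0$ is large, because we have not optimized the exponents in (2). Asymmetry outside the region in Theorem 4(c) is left to the slower pilot criterion. The results are asymptotic, and we report no simulations. They allow jumps in the error shape like those used by HMP, but not a scale function that vanishes, as theirs does at one endpoint.

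## 6. Appendix

### 6.1 Assumptions

**(A.1)** $X$ has a density between $1/L$ and $L$ on $[0,1]^p$.

**(A.2)** $\mathcal T$ consists of continuous, strictly increasing functions with $T(y_0)=0$ and $T(y_1)=1$, and is compact under locally uniform convergence. There are nondegenerate compact intervals $K\subset K_0\subset\mathcal Y$ such that every $T\in\mathcal T$ satisfies $T(K)\subset[1-A,A]$ and $T(K_0)\supset[-A-2,A+3]$. On $K_0$ we have $T'\ge1/L$ and $\|T\|_{W^{r,\infty}}\le L$, for an integer $r\ge22+11/\kappa$.

**(A.3)** Given $X=x$, the error has an even density $f_x\le L$, with $f_x\ge1/L$ on $[-A-2,A+2]$.

**(A.4)** The derivatives of $m$ of order less than $s$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$. Also $P\{m(X)\in E\}\ge|E|/L$ for Borel sets $E\subset[0,1]$.

**(A.5)** $W$ is a positive probability density with $\int\tau^4W<\infty$.

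Comments on the assumptions:

- No error moments are required, and $x\mapsto f_x$ need only be measurable.
- For $s\ge1$, the last part of (A.4) holds for some $L$ whenever $y_0$ and $y_1$ are interior to the range of the median. Indeed, $m$ is then Lipschitz and crosses $[0,1]$ along a bundle of parallel segments.

### 6.2 Proofs

**Proof of Theorem 1.** Clearly (a) implies (b). By (5), a common symmetrizer conjugates the mirror maps to reflections $z\mapsto2m-z$. Hence (b) implies (c).

Assume (c). We use the invariant measure argument familiar from group actions on the line (Plante, 1975). Fix $x_0$ and put $g_x=R_xR_{x_0}$. These increasing homeomorphisms commute by (c), and $R_{x_0}g_xR_{x_0}=g_x^{-1}$.

If $\mu_{x_1}\ne\mu_{x_0}$, then $g_{x_1}$ has no fixed point, so the quotient of $\mathcal Y$ by $g_{x_1}$ is a circle. By the Markov–Kakutani theorem, the commuting maps induced by the $g_x$ preserve a probability measure on this circle. Lift that measure to $\mathcal Y$ and add its image under $R_{x_0}$. The result is a nonzero, locally finite measure invariant under every $R_x$.

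Let $T$ be a distribution function of this measure, taking the midpoint value at jumps. Invariance gives (5), and hence

$$T(R_xR_{x'}y)=T(y)+2\{T(\mu_x)-T(\mu_{x'})\}.$$

If $\mu_x\ne\mu_{x'}$, the orbits of $R_xR_{x'}$ run from one end of $\mathcal Y$ to the other. Since $T$ is not constant, it follows that $T(\mu_x)\ne T(\mu_{x'})$. Thus uncountably many different shifts occur in the last display.

A jump of $T$ would therefore be repeated at uncountably many points, and an interval of constancy at uncountably many levels. Both are impossible, so (a) holds.

If $T_1$ is another symmetrizer, then $a=T_1\circ T^{-1}$ satisfies $a(m+t)+a(m-t)=2a(m)$ for all $t$ and all $m$ in an interval. Applying $\partial_t(\partial_m+\partial_t)$ in the sense of distributions gives $a''=0$. ∎

From now on, constants and the symbols $O_P$, $o_P$ are uniform over $\mathcal N$, unless a fixed law is specified. Write $\mathbb P_n$ for averages over the main sample, $Z=T_0(Y)$ and $k=nh^p$. By (2) and (A.2),

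$$k^{-1/2}+h^{\min(s,1)}+\sqrt n\,h^s\le C\eta^3,\qquad J^{-r}\le\eta n^{-1/2},\qquad \eta\ge n^{-1/6}. \tag{6}$$

**Lemma 1.** *Put $g=\widetilde T\circ T_0^{-1}$. With probability tending to one, $D(\widetilde T)\le\eta$ and $|g(z)-z|\le\eta$ on $[-A-1,A+2]$. On the same event, $|\widetilde m(x)-m(x)|\le\eta$ whenever either number lies in $[0,1]$.*

*Proof.* Put $\varepsilon=\eta^3\log n$, and let $P_B$ denote the law given $X\in B$. With probability tending to one, every cell holds at least $ck/\log n$ pilot points. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound then give $\widetilde P_B-P_B=O(\varepsilon)$, uniformly over cells and half-lines. This step uses only (A.1).

Let $x\in B$ and $m=m(x)$. By (A.3) and (6),

$$P_B(Z>m+t)-P_B(Z<m-t)=O(\varepsilon)\quad\text{for all }t.$$

Under $P_B$ the density of $Z$ is at most $L$, and it is at least $1/L$ within distance $A+3/2$ of $m$. Hence $T_0(\widetilde\mu_B)=m+O(\varepsilon)$ and $D(\widetilde T)\le D(T_0)+1/n=O(\varepsilon)$.

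Every $m\in[0,1]$ equals $m(x)$ for some $x$. For such $m$ and $|t|\le A+1$, both

$$P_B\{g(Z)<g(m-t)\}\quad\text{and}\quad P_B\{g(Z)<2\widetilde m(x)-g(m+t)\}$$

are within $O(\varepsilon)$ of $P_B(Z>m+t)$. The density of $g(Z)$ is bounded below in a neighbourhood of $g(m-t)$ of fixed size, so the two thresholds differ by $O(\varepsilon)$. Subtracting the case $t=0$ gives

$$g(m+t)+g(m-t)-2g(m)=O(\varepsilon).$$

The left side has bounded second derivatives, so its gradient is $O(\sqrt\varepsilon)$. Adding its two partial derivatives yields $g'(m+t)-g'(m)=O(\sqrt\varepsilon)$. Since $g(0)=0$, $g(1)=1$ and $\sqrt\varepsilon=o(\eta)$, the bound on $g$ follows. The last claim follows from $\widetilde m(x)=g(m(x)+O(\varepsilon))$ and monotonicity. ∎

We need two Hilbert spaces. The first uses the weight $\omega(z)=\int v(m)^2\chi'(z-m)\,dm$, which is comparable on $I$ to $\operatorname{dist}(z,\partial I)^4$. Let $H$ be the orthogonal complement of the affine functions in $L^2(I,\omega)$, with inner product $(\cdot,\cdot)_\omega$.

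The second, $\mathcal H$, consists of the functions $\phi(x,t)$ that are even in $t$ and have finite norm $\|\phi\|$ under

$$\langle\phi,\psi\rangle=E[\chi'(e)\phi(X,e)\psi(X,e)].$$

We also put $|\phi|_1=\sup_x\int\chi'(t)|\phi(x,t)|\,dt$. For $a\in H$ define

$$\bar a(x,t)=\tfrac12v(m(x))\{a(m(x)+t)+a(m(x)-t)\}.$$

The next lemma shows that recovering $T$ from symmetry is well posed. Its compactness argument is of the kind used by Breiman and Friedman (1985).

**Lemma 2.** *For $a\in H$ and any function $q$ of $x$ alone,*

$$|\bar a|_1\le C\|a\|_\omega,\qquad \|a\|_\omega\le C\|\bar a-q\| .$$

*Proof.* Where $v(m)\chi'(t)>0$, both factors are at most $C\operatorname{dist}(m\pm t,\partial I)$. Thus $v(m)\chi'(t)\le C\omega(m\pm t)^{1/2}$, and the first bound follows from the Cauchy–Schwarz inequality.

By (A.3) and (A.4), $L^2\|\bar a-q\|^2$ is at least

$$\mathcal E(a)=\inf_{q_1}\iint\Big[\tfrac12\{a(m+t)+a(m-t)\}-q_1(m)\Big]^2v(m)^2\chi'(t)\,dm\,dt .$$

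Under the measure $v^2\chi'\,dm\,dt$, both $m+t$ and $m-t$ have density $\omega$. Expanding the square gives $\mathcal E(a)=\frac12\|a\|_\omega^2+(\mathcal Ka,a)_\omega$. Here $\mathcal K=\frac12\mathcal K_1-\mathcal K_2^*\mathcal K_2$, where $\mathcal K_1a$ and $\mathcal K_2a$ are the conditional expectations of $a(m+t)$ given $m-t$ and given $m$.

Both operators are Hilbert–Schmidt. Up to constants, their squared Hilbert–Schmidt norms are

$$\iint\frac{v^4\chi'^2}{\omega(m+t)\omega(m-t)}\quad\text{and}\quad\iint\frac{v^2\chi'^2}{\omega(m+t)}.$$

These are finite because $\iint v^2\chi'/\omega(m\pm t)=|I|$, and because one of $m\pm t$ is always at distance at least $1/2$ from $\partial I$.

The nonnegative form $\mathcal E$ is therefore coercive on the complement of its kernel. If $\mathcal E(a)=0$, then $a(m+t)+a(m-t)$ does not depend on $t$ on $(0,1)\times(-A,A)$. Applying $\partial_t(\partial_m+\partial_t)$ shows that $a$ is affine. ∎

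Let $\Pi$ be the orthogonal projection of $\mathcal H$ on $\mathcal Q$, and write $\phi^\perp=\phi-\Pi\phi$. On a cell $B$, let $M(x)$ be the vector of monomials in coordinates rescaled to the unit cube. Then

$$\Pi\phi=M^\top\Sigma_B^{-1}E[\chi'M\phi\mid B],\qquad\Sigma_B=E[\chi'MM^\top\mid B].$$

The eigenvalues of $\Sigma_B$ are bounded above and below. The formula therefore makes sense whenever $|\phi|_1<\infty$, and gives

$$\sup|\Pi\phi|+\sup|\Psi\phi^\perp|\le C|\phi|_1. \tag{7}$$

The following lemma combines undersmoothing, as in Newey and Robins (2018), with the cancellation of odd scores under symmetry, as in Bickel (1982).

**Lemma 3.** *On an event of probability tending to one, the following holds for all $d\in\mathbb R^n$ with $|d|_\infty\le3\eta$. The fit (3) to the responses $e_j+d_j$ is unique, and its residuals satisfy $e_j(d)=e_j+O(\eta)$. Let $\phi$ be nonrandom, even in $t$, bounded by $\lambda$ and $\lambda$-Lipschitz in $t\in[-A,A]$. Then $\sup|\widehat\Pi\phi-\Pi\phi|\le R_\phi\lambda\eta$, and*

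$$\big|\mathbb P_n\Psi\phi(X,e(d))-\mathbb P_n\Psi\phi^\perp(X,e)-\mathbb P_n[\chi'(e)\phi^\perp(X,e)\,d]\big|\le R_\phi\lambda\eta\,(|d|_\infty+n^{-1/2}).$$

*Here $R_\phi$ does not depend on $d$, and $ER_\phi^2\le C$.*

*Proof.* Take $\lambda=1$ and put $\delta=k^{-1/2}\log n$. Let $E_B$ be the event that $B$ holds between $ck$ and $Ck$ observations, and that the cell averages of $\chi(e)M$ and $\chi'(e)MM^\top$ are within $\delta$ of $0$ and $\Sigma_B$. By Bernstein's inequality, all the $E_B$ hold simultaneously with probability tending to one.

On $E_B$, the averaged convex objective behind (3) has gradient $O(\delta+|d|_\infty)$ at zero. Its Hessian is bounded below in a fixed neighbourhood of zero. The fitted coefficient vector $\theta_B(d)$ is therefore unique, of order $\delta+|d|_\infty$, and continuously differentiable in $d$.

Let $N_\phi$ be the largest deviation, over all cells, of the cell average of $\chi'M\phi$ from its expectation. By Hoeffding's inequality, its second moment on $\bigcap_BE_B$ is at most $C\delta^2$. Since $\chi'\phi$ is Lipschitz, $\sup|\widehat\Pi\phi-\Pi\phi|\le C(N_\phi+\eta)$.

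The derivative of $\mathbb P_n\Psi\phi(X,e(\cdot))$ in direction $d$ is $\mathbb P_n[\chi'(\phi-\widehat\Pi\phi)d]$, evaluated at the current residuals. Integrating from 0 to $d$ gives the stated linear term, with error at most $C(N_\phi+\eta)|d|_\infty$.

It remains to treat $d=0$. Since $\Psi q=\chi q$ for $q\in\mathcal Q$, equation (3) allows us to replace $\phi$ by $\phi^\perp$. On $E_B$, the remainder from cell $B$ is

$$r_B=\sum_{X_j\in B}\{\Psi\phi^\perp(X_j,e_j(0))-\Psi\phi^\perp(X_j,e_j)\}=-\theta_B(0)^\top\sum_{X_j\in B}(M\chi'\phi^\perp)(X_j,e_j)+O(k\delta^2).$$

The last sum has mean zero and second moment $O(k)$. Hence $E[r_B^21_{E_B}]\le C\log^4n$.

Now reverse the signs of all errors in one cell $B$. This preserves the joint law, the event $E_B$ and the other cells, but it changes the sign of $r_B$. The variables $r_B1_{E_B}$ are therefore centred and uncorrelated. Since there are $n/k$ cells,

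$$E\Big(\frac1n\sum_Br_B1_{E_B}\Big)^2\le\frac{C\log^4n}{kn}\le\frac{C\eta^2}n.\qquad∎$$

For $a\in\mathcal P$, let $a^\circ$ be its projection on $H$. We write $\|a\|_\circ=\|a^\circ\|_\omega$ and abbreviate $\overline{a^\circ}$ to $\bar a$. Then

$$\sup_{I_J}(|a|+|a'|+|a^\circ|+|a^{\circ\prime}|)\le CJ^7\|a\|_\circ . \tag{8}$$

To see this, note that by Markov's inequality $|a^\circ|$ exceeds half its maximum on a subinterval of $I$ of length $cJ^{-2}$. Such an interval has $\omega$-mass at least $cJ^{-10}$, so $\sup_I|a^\circ|\le CJ^5\|a\|_\circ$. Differentiation costs a factor $CJ^2$, and passing from $I$ to $I_J$ costs a constant, by Chebyshev's growth bound. Finally, $a$ equals $a^\circ$ minus its affine interpolant at 0 and 1.

On the event of Lemma 1, put $b_0=g^{-1}-\mathrm{id}$. This function vanishes at 0 and 1, is bounded by $\eta$ on $I_J$, and has $r$ bounded derivatives there. By Jackson's theorem and (6), some $b_*\in\mathcal P$ satisfies $\sup_{I_J}|b_*-b_0|\le C\eta n^{-1/2}$. Define

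$$\xi_n(\psi)=\mathbb P_n[v(m(X))\Psi\psi(X,e)].$$

**Lemma 4.** *Let $(\phi,\phi_0,\lambda)$ be either $(\phi_a,\ \bar a,\ J^7\|a\|_\circ)$ with $a\in\mathcal P$, or $(\phi_{\tau,u},\ v(m)\phi_{\tau,u},\ 1+\tau^2)$. On the events of Lemmas 1 and 3, for all $\beta,\beta_1\in\mathcal P$ with $\sup_{I_J}|\beta|\le2\eta$, and for $b=b_*+\beta$,*

$$|S_n(b,\phi)-\xi_n(\phi_0^\perp)-\langle\phi_0^\perp,\bar\beta\rangle|\le R_\phi\lambda\eta\,(J^7\|\beta\|_\circ+n^{-1/2}), \tag{9}$$

$$|\dot S_n(b,\phi)[\beta_1]-\langle\phi_0^\perp,\bar\beta_1\rangle|\le R_\phi\lambda\eta J^7\|\beta_1\|_\circ, \tag{10}$$

$$\max_j\big|v_j^2\Psi(\phi-\widehat\Pi\phi)(X_j,\widehat e_j)-v(m(X_j))\Psi\phi_0^\perp(X_j,e_j)\big|\le R_\phi\lambda\eta. \tag{11}$$

*Here $R_\phi$ does not depend on $\beta$ or $\beta_1$, and $ER_\phi^2\le C$.*

*Proof.* Condition on the pilot. Choose $q_m\in\mathcal Q$ with $|m-q_m|\le Ch^s$, and put

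$$d_j=(b-b_0)(\widetilde Z_j)+(m-q_m)(X_j)=\beta(\widetilde Z_j)+O(\eta n^{-1/2}).$$

If $\widetilde T(Y_j)\in I_J$, then $T_b(Y_j)-q_m(X_j)=e_j+d_j$. Otherwise, provided $v_j>0$, these two numbers have the same sign and exceed $A+J^{-2}/2$ in modulus. The functions $\chi$ and $\Psi\phi$ are constant beyond $\pm A$, and $\eta=o(J^{-2})$. Hence, in every cell of positive weight, the statistics coincide with those computed from $e_j+d_j$.

Let $\widetilde v=v(\widetilde m)$, and apply Lemma 3 to $\widetilde v^2\phi$. As $\widetilde v$ is constant on cells, $(\widetilde v^2\phi)^\perp=\widetilde v(\widetilde v\phi)^\perp$. The affine part of $a$ contributes to $\phi_a$ only a constant on each cell, which the projection removes. Lemma 1, (7) and (8) therefore give

$$\sup_{x,\,|t|\le A}\big|(\widetilde v^2\phi)^\perp-v(m)\phi_0^\perp\big|\le C\lambda\eta. \tag{12}$$

Together with Lemma 3, this proves (11). It also lets us replace $\mathbb P_n\Psi(\widetilde v^2\phi)^\perp$ by $\xi_n(\phi_0^\perp)$. The difference is an average of independent terms that are odd in $e$, so its second moment is $O(\lambda^2\eta^2/n)$.

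By (12), (8) and Lemma 1, the linear term in Lemma 3 equals

$$\mathbb P_n[\chi'\phi_0^\perp v(m)\beta(Z)]$$

up to the error allowed in (9). Expand $\beta$ in an orthonormal basis of $(\mathcal P,\|\cdot\|_\circ)$. The average then differs from its expectation by at most $R_\phi\lambda J^7(J/n)^{1/2}\|\beta\|_\circ$, and $(J/n)^{1/2}\le\eta$.

By symmetry of $e$, the expectation is $\langle\phi_0^\perp,\bar\beta+v(m)l(m)\rangle$, where $l=\beta-\beta^\circ$ is affine. On each cell, $v(m)l(m)$ is within $C\eta J^7\|\beta\|_\circ$ of a constant, and $\phi_0^\perp$ is orthogonal to such constants. This proves (9).

For (10), first use Lemma 3 to replace $\widehat e$ and $\widehat\Pi$ by $e$ and $\Pi$. Then argue in the same way. ∎

**Proof of Theorem 2.** *Linear term.* By Lemma 2 and (7), there is $\Xi_n(x,e)\in H$, of uniformly bounded norm, such that

$$(\Xi_n(x,e),a)_\omega=v(m(x))\Psi\bar a^\perp(x,e),\qquad a\in H.$$

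It is odd in $e$, so $E\|\mathbb P_n\Xi_n\|_\omega^2\le C/n$. Define $\beta_n\in\mathcal P$ by

$$\xi_n(\bar a^\perp)+\langle\bar a^\perp,\bar\beta_n\rangle=0,\qquad a\in\mathcal P. \tag{13}$$

Lemma 2 gives $\langle\bar a^\perp,\bar a\rangle\ge c\|a\|_\circ^2$. Thus $\beta_n$ is well defined, and $\|\beta_n\|_\circ=O_P(n^{-1/2})$.

*Newton steps.* Put $\rho=J^{29/2}\eta$, so that $J^7\rho\to0$. Write the iterates as $b_*+\beta^{(i)}$. Apply (9) and (10) to an orthonormal basis of $\mathcal P$. As long as $\sup|\beta^{(i)}|\le2\eta$, the Newton equation and (13) give, uniformly in $a$ and $i$,

$$\dot S_n(b_*+\beta^{(i)},\phi_a)[\beta^{(i+1)}-\beta_n]=O_P(\rho)\,\|a\|_\circ\big(\|\beta^{(i)}-\beta_n\|_\circ+n^{-1/2}\big).$$

By (10), the bilinear form on the left is coercive with probability tending to one. Therefore

$$\|\beta^{(i+1)}-\beta_n\|_\circ\le O_P(\rho)\big(\|\beta^{(i)}-\beta_n\|_\circ+n^{-1/2}\big).$$

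The starting value $\beta^{(0)}=-b_*$ is bounded by $2\eta$. By (8), all later iterates are too, because $J^7(\rho\eta+n^{-1/2})=o(\eta)$. After $\lceil\log n\rceil$ steps,

$$\|\widehat b-b_*-\beta_n\|_\circ=O_P(\rho n^{-1/2}). \tag{14}$$

Markov's inequality gives $\sup|\widehat b'|\le CJ^2\eta<1$, so $\widehat T$ is strictly increasing.

For $z\in I$ we have $\widehat T(T_0^{-1}z)-z=(\widehat b-b_0)(g(z))$. By (8) and (14), this equals $\beta_n(z)+o_P(n^{-1/2})$ uniformly in $z$. Hence, on $K$,

$$\widehat T=c_n+(1+o_P(1))T_0+\beta_n^\circ\circ T_0+o_P(n^{-1/2}), \tag{15}$$

where $c_n$ and the coefficient of $T_0$ do not depend on $y$. Composition with $T_0$ is a bounded map from $H$ to $L^2(K)$. The map $T\mapsto T^\flat$ is differentiable and unaffected by increasing affine changes. This proves the rate.

*Limit law.* Fix $P$. The spaces $V_n=\mathcal Q+\{\bar a:a\in\mathcal P\}$ increase with $n$. Let $V$ be the closure of their union in $\mathcal H$. By Lemma 2, the map $q+\bar a\mapsto a^\circ$ extends to a bounded operator $\Gamma:V\to H$. Put

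$$\mathcal A_n=\Gamma\operatorname{Proj}_{V_n}\Gamma^*.$$

These operators are uniformly bounded and converge strongly to $\Gamma\Gamma^*$.

For $w\in H$, the element $\operatorname{Proj}_{V_n}\Gamma^*w$ is orthogonal to $\mathcal Q$, so it equals $(\overline{\mathcal A_nw})^\perp$. Its inner product with $\bar a$ is $(w,a^\circ)_\omega$. Comparison with (13) gives $\beta_n^\circ=-\mathbb P_n\mathcal A_n\Xi_n$.

Let $\Upsilon(x)\in H$ represent the functional $a\mapsto E[\chi'\bar a\mid X=x]/E[\chi'\mid X=x]$. It is bounded in $x$, by Lemma 2. The function $\Xi_n$ depends on $n$ only through the term $v(m)\chi(e)\Pi\Upsilon$. Since dyadic step functions are dense, $\Pi\Upsilon\to\Upsilon$ in mean square.

Thus the centred variables $\mathcal A_n\Xi_n$ converge in $L^2(P;H)$. The central limit theorem in $H$, (15) and the delta method complete the proof. ∎

**Proof of Theorem 3.** We perturb two nuisance functions in a correlated way, as in Robins et al. (2009). Overlapping random bumps are used for a similar purpose by Aronow and Lopatto (2026).

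*Construction.* Let $X$ be uniform, $h=n^{-2/(2s+p)}$ and $\delta=c_0\min(h^s,n^{-1/4})$, with $c_0\le1$. Choose a smooth $\psi$ supported in $(-1,1)^p$ with $\sum_{i\in\mathbb Z^p}\psi(\cdot-i)^2=1$. For independent uniform signs $\epsilon_i$, put

$$\Lambda(x)=\sum_i\epsilon_i\psi(x/h-i).$$

Then $\Lambda$ is bounded, $E\Lambda(x)=0$ and $E\Lambda(x)^2=1$.

Let $f$ be the logistic density, and put $m_0(x)=3x_1-1+C_2\delta\sin(2\pi x_1/h)$. Let $g_+$ and $g_-$ be the even and odd parts of $t\mapsto g(m_0(x)+t)$. Set $g_0=\int g_+f\,dt$ and $G=(g_+-g_0)f/C_1$, with $C_1$ so large that $|\Lambda G|\le f/4$. For $0\le\theta\le\delta$, take the transformation, centre and error density to be

$$T_\theta(y)=y+\theta g(y),\qquad m_\theta=m_0+\theta(g_0+C_1\Lambda),\qquad f_\theta=f+\Lambda G-\theta\,\partial_t(g_-f).$$

*The assumptions hold.* For large $n$, $f_\theta$ is an even density comparable to $f$. The Hölder norm of $m_\theta$ is bounded, because $\delta\le h^s$.

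If $C_2$ is large, then along every line in the $x_1$ direction $m_\theta$ attains each $z\in[0,1]$ at least $\max(1,\delta/h)$ times. Indeed, it crosses $z$ in each full period within $\{|3x_1-1-z|\le3\delta\}$. Also $|\partial_1m_\theta|\le C(1+\delta/h)$. The change of variables formula now gives the last part of (A.4).

*One observation.* With $t=y-m_0(x)$, the conditional density of $Y$ is

$$p_\theta(y)=(1+\theta g'(y))\,f_\theta\big(t+\theta\{g(y)-g_0-C_1\Lambda\}\big).$$

The ratio $p_\theta(y)/f(t)$ is bounded above and below, and its first two $\theta$-derivatives are bounded. Moreover,

$$\partial_\theta p_\theta|_{\theta=0}=\partial_t\big[(g_++g_--g_0-C_1\Lambda)(f+\Lambda G)-g_-f\big].$$

The average of this over the signs is $\partial_t[(g_+-g_0)f-C_1G]=0$. The squared Hellinger distance between $p_0$ and $p_\delta$ is therefore $O(\delta^2)$ for fixed signs. Between their averages over the signs it is $O(\delta^4)$.

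*The sample.* Join two design points if their distance in the maximum norm is less than $2h$. Different connected components involve disjoint sets of signs. Given the design, both mixtures thus factorize over the components.

An isolated point contributes $O(\delta^4)$ to the squared Hellinger distance. By convexity, any other component contributes $O(\delta^2)$ times its size. The expected number of non-isolated points is $O(n^2h^p)$. The squared distance between the two mixtures is therefore at most

$$C(n\delta^4+n^2h^p\delta^2)\le Cc_0^2.$$

For small $c_0$, their total variation distance is at most $1/2$. Since $g$ is not affine on $K$, we have $\|T_\delta^\flat-T_0^\flat\|_{L^2(K)}\ge c\delta$. Le Cam's two-hypothesis bound gives the result. ∎

**Proof of Theorem 4.** *Part (a).* By Lemma 1, the pilot criterion rejects with probability tending to zero. Let $Q_n$ be the projection on the orthogonal complement of $V_n$, and put

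$$\zeta_n(x,e;\tau,u)=v(m(x))\,\Psi Q_n\{v(m)\phi_{\tau,u}\}(x,e).$$

For $\phi_0=v(m)\phi_{\tau,u}$, write $Q_n\phi_0=\phi_0^\perp-\bar a^\perp$ with $a\in\mathcal P$. By (13),

$$\langle\phi_0^\perp,\bar\beta_n\rangle=\langle\bar a^\perp,\bar\beta_n\rangle=-\xi_n(\bar a^\perp).$$

Hence (9), (14) and (A.5) give, in $L^2(W)$,

$$\sqrt n\,S_n(\widehat b,\phi_{\tau,u})=n^{-1/2}\sum_j\zeta_n(X_j,e_j;\tau,u)+o_P(1). \tag{16}$$

Let $\xi_n^*$ and $\beta_n^*$ be $\xi_n$ and $\beta_n$ with the multipliers $U_j$ inserted. By (11), on the events of the lemmas, $S_n^*(\phi)-\xi_n^*(\phi_0^\perp)$ has second moment $O(\lambda^2\eta^2/n)$. Together with (10), this gives $\|\beta^*-\beta_n^*\|_\circ=O_P(\rho n^{-1/2})$. The algebra leading to (16) then shows that $\sqrt n$ times the resampled process equals $n^{-1/2}\sum_jU_j\zeta_n(X_j,e_j;\cdot)+o_P(1)$.

Lemma 2 and (7) imply $\sup|\Psi Q_n\psi|\le C\sup|\psi|$. Therefore $|\zeta_n|\le C|\tau|$, and $\zeta_n$ is locally Lipschitz in $(\tau,u)$ with uniform constants. In particular, $\zeta_n$ takes its values in a fixed compact subset of $L^2(W)$.

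We next exclude degeneracy. For some polynomial $a$ and some $q\in\mathcal Q$,

$$\partial_t\zeta_n(x,t;1,0)=\chi'(t)\Big[v(m)^2\Big\{\cos\chi(t)-\frac{a(m+t)+a(m-t)}2\Big\}-v(m)q(x)\Big].$$

Choose a smooth $\vartheta$, compactly supported in $(0,1)\times(-A,A)$, such that $w=\partial_t(\partial_m^2-\partial_t^2)\vartheta$ satisfies $\iint w\cos\chi=1$. This is possible because $\cos\chi$ is not a quadratic. The function $w$ integrates to zero against $a(m\pm t)$, and $\int w\,dt=0$ for each $m$.

Put $w_1=-\partial_t\{w/(v^2\chi')\}$. Let $\nu\le L$ be the density of Lebesgue measure on $[0,1]$ with respect to the law of $m(X)$. Integration by parts gives

$$E\big[\zeta_n(X,e;1,0)\,w_1(m(X),e)\,\nu(m(X))/f_X(e)\big]=1.$$

The factor multiplying $\zeta_n$ is uniformly bounded, so $E\zeta_n(X,e;1,0)^2\ge c$. The Lipschitz property and the positivity of $W$ then give $E\|\zeta_n\|_{L^2(W)}^2\ge c$.

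Now take any sequence of laws in $\mathcal N$. Every subsequence has a further subsequence along which the laws of $\zeta_n$ converge weakly. Along it, the central limit theorem for bounded, centred triangular arrays applies, with tightness supplied by the compact range. The sum in (16) and two independently signed versions of it converge jointly to three independent copies of a nonzero centred Gaussian element $\mathcal Z$.

As in Hoeffding (1952), the independence of the two signed limits implies that the conditional distribution function of $\Delta_{n,W}^*$ converges in probability to that of $\|\mathcal Z\|^2$. The latter is continuous and strictly increasing on $[0,\infty)$. This proves (a).

*Part (b).* Suppose that $P\{D(\widetilde T)\le\eta\}$ does not tend to zero. Then, along a subsequence, this event meets the event in the first paragraph of the proof of Lemma 1. We obtain nonrandom $T_n\in\mathcal T$ and step functions $c_n$ with the following property. In every cell, the laws of $T_n(Y)-c_n$ and of its negative are within $2\eta$ in Kolmogorov distance.

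By compactness we may assume that $T_n\to T\in\mathcal T$. By martingale convergence, for almost every $x$ the law of $Y$ given the cell of $x$ converges weakly to its law given $X=x$. For such $x$, the laws of $T_n(Y)$ converge as well, and tightness forces $c_n(x)$ to be bounded. Given $X=x$, the variable $T(Y)$ is then symmetric about any limit point of $c_n(x)$. Thus $\mathcal H_0$ holds, which is a contradiction.

*Part (c).* For fixed $P$, the projections $Q_n$ converge strongly to the projection $Q$ on $V^\perp$. By (A.3), $\Psi$ is bounded from $\mathcal H$ to $L^2(P)$. Hence $\zeta_n$ converges in mean square to the function $\zeta$ defined with $Q$ in place of $Q_n$.

By contiguity, the critical value keeps its null limit and the pilot criterion remains negligible. By Le Cam's third lemma, the limit in (16) is shifted by

$$E[\ell\zeta(X,e;\tau,u)]=\tfrac12\big\langle v(m)\phi_{\tau,u},\,Q\{v(m)\gamma\}\big\rangle,$$

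where the equality follows from Fubini's theorem.

By the two bounds in Lemma 2, every element of $V$ has the form $\bar a+\gamma_1(x)$ with $a\in H$. The hypothesis on $\gamma$ therefore implies $Q\{v(m)\gamma\}\ne0$. This function is even in $t$. It also vanishes where $v(m)=0$, since there it depends on $x$ alone and it is orthogonal to all functions of $x$.

As $\chi$ is injective on $(-A,A)$, uniqueness of Fourier transforms shows that the shift is not identically zero. In an eigenbasis of the covariance of $\mathcal Z$, the limit of $\Delta_{n,W}$ is then a weighted sum of independent chi-square variables, at least one of them noncentral. The limiting power thus exceeds $\alpha$. ∎
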